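# Sharp thresholds for approximating the complexity measure of the Vavasis–Ye algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integer $m\times n$ matrix $A$ of rank $m$, let $\bar\chi(A)$ be the largest value of $\|B^{-1}A\|_2$ over the bases $B$ of $A$. Tunçel showed that it is NP-hard to approximate $\bar\chi(A)$ within $2^{\mathrm{poly}(n)}$. We determine how far this hardness extends. If $L$ is the bit size of $A$, the factor $2^{\tau L}$ is NP-hard to achieve for every fixed $\tau<1$, while $2^L$ is trivial. Large entries are not needed for hardness. For 0/1 matrices and any fixed small $\delta>0$, it is NP-hard to distinguish $\bar\chi(A)\le m^{1/2+\delta}$ from $\bar\chi(A)\ge((\frac12-\delta)\sqrt m)^m$, and the constant $\frac12$ in the base is best possible unless P = NP. These gaps also hold for the optimally rescaled measure $\bar\chi^*(A)$. Finally, the exponent 2 in the approximation factor $n\bar\chi^*(A)^2$ of Dadush, Huiberts, Natura and Végh cannot be lowered unless P = NP.

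**Key words.** linear programming – hardness of approximation – condition measure – circuit imbalance

## 1. Introduction and preliminaries

A real $m\times n$ matrix $A$ of rank $m<n$, together with vectors $b$ and $c$, defines the dual pair of linear programs

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.$$

The interior-point algorithm of Vavasis and Ye [11] solves this pair in $O(n^{3.5}(\log\bar\chi(A)+\log n))$ iterations, whatever $b$ and $c$ are. Here

$$\bar\chi(A):=\sup_{D\in\mathcal D}\left\|A^T(ADA^T)^{-1}AD\right\|_2=\max_{B\in\mathcal B(A)}\left\|B^{-1}A\right\|_2, \tag{1}$$

where $\mathcal D$ consists of the positive definite diagonal matrices and $\mathcal B(A)$ of the nonsingular $m\times m$ submatrices of $A$. See [9] for the second equality. Rescaling the columns gives an equivalent problem, so one also studies

$$\bar\chi^*(A):=\inf_{D\in\mathcal D}\bar\chi(AD)\le\bar\chi(A).$$

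We work in the Turing model with integer input matrices, and logarithms are to base 2. As in [10], the size of $A$ is $L:=\sum_{i,j}(\lceil\log(|a_{ij}|+1)\rceil+1)$. To *approximate $\bar\chi(A)$ within a factor $\phi$* means to compute a number $\xi$ with $\xi\le\bar\chi(A)\le\phi\,\xi$.

The strongest hardness result for $\bar\chi$ that we know of is due to Tunçel [10], who derived it from a theorem of Khachiyan [8].

**Theorem 1** ([10]). *It is NP-hard to approximate $\bar\chi(A)$ within $2^{\mathrm{poly}(n)}$.*

Dadush, Huiberts, Natura and Végh later obtained a positive result by letting the factor depend on $\bar\chi^*$.

**Theorem 2** ([3, Theorem 2.5]). *With $O(m^2n^2+n^3)$ arithmetic operations, $\bar\chi(A)$ can be approximated within $n\bar\chi^*(A)^2$.*

Theorem 1 does not identify the best factor as a function of the input size. It also does not cover matrices with small entries, since its proof uses matrices of the form $[A\,|\,2^{5L}I]$. On those matrices $\log\bar\chi$, the quantity in the iteration bound, always lies between $4L$ and $7L$. The theorem therefore leaves open whether well-conditioned matrices can be told apart from very badly conditioned ones. Our main result addresses all three points.

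**Theorem 3.** *Fix $\delta\in(0,\frac12)$. In each of the following settings it is NP-hard to distinguish the two cases.*

*(a) For integer matrices, even with $L\ge n^d$ for any fixed $d$:*
$$\bar\chi(A)\le2^{\delta L}\qquad\text{or}\qquad\bar\chi^*(A)\ge2^{(1-\delta)L}.$$

*(b) For integer matrices with $n\le m+m^\delta$ and entries in $[a_0,a_1]$, where $a_0\le0<a_1$ are fixed integers:*
$$\bar\chi(A)\le m^{1/2+\delta}\qquad\text{or}\qquad\bar\chi^*(A)\ge\left(\Big(\frac{a_1-a_0}{2}-\delta\Big)\sqrt m\right)^{m}.$$

*(c) For 0/1 matrices with at most three ones per column, where $\theta>0$ is an absolute constant:*
$$\bar\chi(A)\le m^{1/2+\delta}\qquad\text{or}\qquad\bar\chi^*(A)\ge2^{\theta m}.$$

Part (a) contains Theorem 1. Since $\bar\chi^*\le\bar\chi$, every part applies to both measures. The gaps match elementary upper bounds, which gives the following thresholds.

**Corollary 1.** *Assume P $\ne$ NP, let $\tau>0$ be a constant, and consider polynomial-time algorithms.*

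*(a) $\bar\chi(A)$ can be approximated within $2^{\tau L}$ if and only if $\tau\ge1$.*

*(b) For entries in $[a_0,a_1]$ as above, the factor $(\tau\sqrt m)^m$ can be achieved for all large $m$ if $\tau>(a_1-a_0)/2$, and cannot if $\tau<(a_1-a_0)/2$.*

*(c) For 0/1 matrices with at most three ones per column, the best achievable factor is $2^{\Theta(m)}$.*

*(d) For 0/1 matrices, $\log\bar\chi(A)+\log n$ can be approximated within $O(m)$, but not within $m/4$ for all large $m$.*

Thus the threshold in (b) is $\frac12$ for 0/1 matrices and $1$ for $0/{\pm1}$ matrices. The restrictions on entries refer to the matrix as it appears in $(P)$. We do not determine the thresholds for matrices that must also contain an $m\times m$ identity submatrix.

The same construction shows that the exponent in Theorem 2 is optimal.

**Theorem 4.** *For every fixed $\delta\in(0,2]$ and every fixed $d$, it is NP-hard to approximate $\bar\chi(A)$ within $2^{n^d}\,\bar\chi^*(A)^{2-\delta}$.*

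Our proofs do not use Theorem 1, but they draw on earlier ideas. Perturbing a singularity that is hard to detect goes back to Khachiyan [8]. The analysis through circuit ratios follows [3, 5]. De Loera, Kafer and Sanità [4] used Hamiltonian paths to show that optimizing over circuits is hard. The ill-conditioned matrices behind Theorem 3(b) are a variant of those of Håstad [7] and Alon and Vũ [1]. For a different problem, experimental design under partition constraints, Bansal and Xu [2] recently proved hardness within factors exponential in the bit length. The new step here is to place an extremal ill-conditioned system inside $A$ so that it makes $\bar\chi(A)$ large only when a Hamiltonian path exists.

## 2. Review of the ingredients

A nonzero vector $g\in\ker A$ is *elementary* if its support is minimal under inclusion among such vectors. The *circuit imbalance* $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector. The following facts are standard; see [3, 5].

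**Proposition 1.** *Let $A$ be a real $m\times n$ matrix of rank $m<n$.*

*(a) The support of an elementary vector $g$ lies in a set $J$ of $m+1$ columns such that, after scaling $g$, we have $|g_j|=|\det A_{J\setminus\{j\}}|$ for all $j\in J$.*

*(b) $\kappa(A)\le\bar\chi(A)\le\sqrt{n(n-m)}\,\kappa(A)$.*

*(c) If elementary vectors $g,g'$ are nonzero at $i$ and $j$, with $|g_i/g_j|\ge X$ and $|g'_j/g'_i|\ge X$, then $\bar\chi^*(A)\ge X$.*

*Proof.* Let $g$ be elementary and $g_j\ne0$. The other columns in its support are independent, so they extend to a basis $B$. The restriction of $-g/g_j$ to $B$ is column $j$ of $B^{-1}A$, and Cramer's rule gives (a).

Conversely, every nonbasic column of every $B^{-1}A$ arises in this way. Hence $\kappa(A)$ is the largest absolute value of an entry of these matrices. Part (b) follows from (1) and $\|B^{-1}A\|_2^2\le1+m(n-m)\kappa(A)^2$.

The product of the two ratios in (c) is invariant under column scaling. Thus $\kappa(AD)\ge X$ for all $D\in\mathcal D$, and (b) applies. □

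Next come the upper bounds needed for Corollary 1. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a unit vector. Throughout, $a_0\le0<a_1$ are fixed integers and $h:=a_1-a_0$. Note that $h\ge1$ and $|a_0+a_1|\le h$.

**Proposition 2.** *Let $A$ be an integer matrix and $\Delta:=\max\{|\det B|:B\in\mathcal B(A)\}$.*

*(a) $1\le\bar\chi(A)\le n\Delta\le2^L$.*

*(b) $\bar\chi(A)$ can be approximated within $2m^{3/2}\Delta$ in polynomial time.*

*(c) If the entries of $A$ lie in $[a_0,a_1]$, then $\Delta\le(h/2)^m(m+1)^{(m+1)/2}$. If $A$ is a 0/1 matrix with at most three ones per column, then $\Delta\le3^{m/2}$.*

*Proof.* (a) Proposition 1 gives $\bar\chi(A)\le n\kappa(A)\le n\Delta$. Moreover, $\Delta\le\prod_{i,j}(1+|a_{ij}|)\le2^{L-mn}$.

(b) Take any basis $B_0$ and output $\xi:=\lfloor\|B_0^{-1}A\|_F/\sqrt m\rfloor\ge1$, where $\|\cdot\|_F$ is the Frobenius norm. Then $\xi\le\|B_0^{-1}A\|_2\le2\sqrt m\,\xi$. For every basis $B$, the entries of $B^{-1}B_0$ are at most $\Delta$ in absolute value. Hence $\|B^{-1}A\|_2\le m\Delta\|B_0^{-1}A\|_2$.

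(c) Write $\frac2hB=E+\lambda\mathbf 1\mathbf 1^T$ with $\lambda=(a_0+a_1)/h$. Then $\lambda$ and the entries of $E$ lie in $[-1,1]$, and

$$\det\left(\tfrac2hB\right)=\det\begin{bmatrix}1&-\lambda\mathbf 1^T\\ \mathbf 1&E\end{bmatrix}.$$

Hadamard's inequality gives the first claim. Applied to the columns of $B$, it gives the second. □

A 0/1 matrix with at most two ones per column has $\kappa(A)\le2$ [5, Theorem 3.10], and so $\bar\chi(A)\le2n$. This is why Theorem 3(c) uses three ones.

The last ingredient adapts the construction of [7, 1]. We include a proof because we need a general interval of entries and the exact constant in the base.

**Proposition 3.** *For $q=2^k$ with $k\ge4$, one can construct, in time polynomial in $q$, a nonsingular $q\times q$ matrix $C$ with entries in $\{a_0,0,1,a_1\}$ such that some entry of $C^{-1}$ has absolute value at least $(h\sqrt q/2)^q\,2^{-o(q)}$.*

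*Proof.* Index the rows and columns by the subsets of $\{1,\dots,k\}$. The vectors $\psi_\alpha(S):=(-1)^{|\alpha\cap S|}$ form an orthogonal basis of $\mathbb R^q$, and their entrywise products satisfy $\psi_\alpha\psi_\beta=\psi_{\alpha\triangle\beta}$. The vector

$$\iota_\gamma:=2^{-|\gamma|}\sum_{\beta\subseteq\gamma}\psi_\beta$$

equals 1 on the sets $S$ disjoint from $\gamma$ and 0 elsewhere.

*An ordering.* The $\ell$-subsets can be listed so that consecutive sets differ by exchanging one element. By relabelling, such a list can start at any prescribed set. Existence follows by induction on $k$, the cases $\ell=0$ and $\ell=k$ being trivial: list the sets avoiding $k$, and then the sets containing $k$, starting from a neighbour of the last set listed. Concatenate such lists for $\ell=4,\dots,k$, starting each new list at a superset of the preceding set. This gives a list $\alpha_1,\dots,\alpha_p$ of all sets of size at least 4, by nondecreasing size, with $|\alpha_i\setminus\alpha_{i-1}|=1$. We order the smaller sets before these, with $\emptyset$ first.

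*The rows.* If $|\alpha|\le3$ or $\alpha=\alpha_1$, row $\alpha$ of $C$ is the 0/1 vector $R_\alpha:=(\psi_\emptyset+\psi_\alpha)/2$. If $\alpha=\alpha_i$ with $i\ge2$, put $\alpha':=\alpha_{i-1}$, $\gamma:=\alpha\cap\alpha'$ and $\ell:=|\alpha|=|\gamma|+1$, and define

$$R_\alpha:=\iota_\alpha+(1-\iota_\gamma)\,\frac{a_0+a_1-h\psi_{\alpha'}}2 .$$

Where $\iota_\gamma=1$, this row takes the values 0 and 1. Where $\iota_\gamma=0$, also $\iota_\alpha=0$, and it takes the values $a_0$ and $a_1$. Expanding gives

$$\begin{aligned}2^\ell R_\alpha={}&\psi_\alpha-2^{\ell-1}h\,\psi_{\alpha'}+2^{\ell-1}(a_0+a_1)\psi_\emptyset\\&+\sum_{\beta\subsetneq\alpha}\psi_\beta-(a_0+a_1)\sum_{\beta\subseteq\gamma}\psi_\beta+h\sum_{\beta\subseteq\gamma}\psi_{\alpha'\setminus\beta}.\end{aligned}\tag{2}$$

All terms after the first are indexed by sets that precede $\alpha$. So the rows are triangular in the basis $(\psi_\alpha)$ with nonzero diagonal, and $C$ is nonsingular.

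*The inverse.* Let $z$ be column $\alpha_1$ of $C^{-1}$, and let $w_i:=\psi_{\alpha_i}^Tz$. Then $\psi_\alpha^Tz=0$ for $|\alpha|\le3$, and $w_1=2$. For $i\ge2$, the inner product of (2) with $z$ is zero, which yields

$$w_i\ge2^{\ell-1}h\,w_{i-1}-3h\sum_{j<i}|w_j|.$$

Suppose that $w_1,\dots,w_{i-1}$ are positive and at least double at each step. Then the sum is at most $2w_{i-1}$, so

$$w_i\ge h(2^{\ell-1}-6)\,w_{i-1}\ge2w_{i-1}.$$

By induction this holds for all $i\ge2$.

Concavity gives $\log(1-t)\ge-\frac83t$ on $[0,\frac34]$. Hence $\log(2^{\ell-1}-6)\ge\ell-1-2^{5-\ell}$ for $\ell\ge4$. Summing over all $q$ subsets,

$$\sum_\alpha\left(\log h+|\alpha|-1-2^{5-|\alpha|}\right)=q\log\frac{h\sqrt q}2-32\left(\frac32\right)^k.$$

Omitting $\alpha_1$ and the sets of size at most 3 changes this sum by $O(k^3)$. Therefore $\log w_p\ge q\log(h\sqrt q/2)-o(q)$. Finally, $\|z\|_\infty\ge w_p/q$. □

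## 3. The main result

We start from a network matrix with one extra row. A Hamiltonian path produces a subdeterminant $\pm\varepsilon$, and without such a path no nonzero maximal subdeterminant is small. The number $\varepsilon$ enters through a single coefficient $1+\varepsilon$, which we want to generate as cheaply as possible.

An ill-conditioned linear system generates tiny numbers cheaply. However, its solution has entries of very different magnitudes, and these would make $\bar\chi$ large whether or not the path exists. We therefore translate the solution so that no entry is close to zero. The tiny number then appears only as a difference of entries.

We reduce from the following NP-complete problem [6]: given a digraph $G_0$ and distinct vertices $s_0,t$, is there a directed Hamiltonian path from $s_0$ to $t$? We may assume that $G_0$ is weakly connected and has no loops or repeated arcs.

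Add three vertices $s,v_1,v_2$ and the six arcs

$$(s,v_1),\quad(s,v_2),\quad e:=(v_1,v_2),\quad e':=(v_2,v_1),\quad(v_1,s_0),\quad(v_2,s_0).$$

Call the result $G$, and let $\nu$ be its number of vertices. On a no-instance, $G$ has no directed Hamiltonian $s$–$t$ path. On a yes-instance, it has one through $e$ and another through $e'$. Instances of bounded size can be solved directly, so we assume that $\nu$ is large.

Now add a directed $s$–$t$ path $Q$ with $\nu-1$ new arcs and new interior vertices, and let $r$ be its first arc. Let $N$ be the node–arc incidence matrix of the resulting digraph, with one row deleted. It is totally unimodular and has full row rank. For $0<|\varepsilon|\le\frac12$, define

$$A_\varepsilon:=\begin{bmatrix}N&0\\ \mathbf 1^T+\varepsilon\,\mathbf e_r^T&1\end{bmatrix}.$$

This matrix has full row rank, $2\nu-2$ rows and at most $\nu^2$ columns. We index the last column by 0 and the others by the arcs.

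**Lemma 1.** *(a) Every elementary vector $g$ of $A_\varepsilon$ has a scaling with the following three properties. Its nonzero entries have absolute values in $[|\varepsilon|,2\nu]$. The entry $g_r$ is an integer. If $g_0\neq0$, all other nonzero entries are $\pm1$.*

*(b) On a no-instance, $\kappa(A_\varepsilon)\le4\nu$.*

*(c) On a yes-instance, there is an elementary vector $\hat g$ with $\hat g_r=1$ and $\hat g_0=-\varepsilon$. There are also elementary vectors $g,g'$, nonzero at $e$ and $e'$, with $|g_e/g_{e'}|\ge1/|\varepsilon|$ and $|g'_{e'}/g'_e|\ge1/|\varepsilon|$.*

*Proof.* Let $\zeta$ be the signed incidence vector of a cycle of the underlying undirected multigraph, and call $\omega(\zeta):=\mathbf 1^T\zeta+\varepsilon\zeta_r$ its weight. If the cycle uses no arc of $Q$, its weight is an integer of absolute value at most $\nu$. Otherwise it consists of $Q$ and an undirected $s$–$t$ path $P$ in $G$. Traversing $P$ from $s$ to $t$ and $Q$ backwards gives the weight

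$$\lambda(P)-(\nu-1)-\varepsilon,$$

where $\lambda(P)$ is the number of forward arcs of $P$ minus the number of backward arcs. We have $|\lambda(P)|\le\nu-1$, and $\lambda(P)=\nu-1$ exactly when $P$ is a directed Hamiltonian path. Thus every nonzero weight has absolute value in $[|\varepsilon|,2\nu]$, and in $[\frac12,2\nu]$ on a no-instance.

Consider a basis of $A_\varepsilon$. If it contains column 0, its determinant is $\pm1$. If not, its arcs form a spanning tree plus one arc, and so contain a unique cycle $\zeta$. Replacing the column of the extra arc by the combination of columns given by $\zeta$ shows that the determinant is $\pm\omega(\zeta)$. In either case the determinant is an integer if column $r$ is not used. Parts (a) and (b) now follow from Proposition 1(a).

For (c), let $\zeta$ come from a Hamiltonian path through $e$, so that $\zeta_r=-1$ and $\omega(\zeta)=-\varepsilon$. Then $\hat g:=-(\zeta,\varepsilon)$ lies in the kernel. It is elementary because the circulations supported on one cycle form a line.

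Let $\zeta'$ be the directed cycle $\{e,e'\}$, which has weight 2, and put $g:=(2\zeta+\varepsilon\zeta',0)$. The circulations supported on the arcs of $\zeta$ and $\zeta'$ are spanned by $\zeta$ and $\zeta'$. Those of weight zero are the multiples of $2\zeta+\varepsilon\zeta'$. So $g$ is elementary, with $g_e=2+\varepsilon$ and $g_{e'}=\varepsilon$. Exchanging $v_1$ and $v_2$ gives $g'$. □

An *$\varepsilon$-multiplier* is a homogeneous system of linear equations with integer coefficients that has the following properties:

- It has one more variable than it has equations.
- Its solutions are exactly the multiples of one vector with no zero entry.
- In that vector, two distinguished variables take the values $x=1$ and $y=1+\varepsilon$.

Its *spread* is the ratio of the largest to the smallest absolute value of an entry of that vector. Given such a multiplier, we form the system

$$Nf=0,\qquad\sum_{\text{arcs }i\ne r}f_i+y+f_0=0,\qquad\text{the multiplier's equations with }x:=f_r,\tag{3}$$

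where $f$ is indexed by the arcs and $f_0$ is one more variable.

To obtain 0/1 columns we use one further operation. Suppose that all coefficients of a variable $u$ have absolute value at most an integer $\mu$. To *expand $u$ with parameter $\mu$*, add variables $u^{(1)},\dots,u^{(2\mu)}$ and the equations

$$u+u^{(1)}=0,\qquad u^{(j)}+u^{(j+1)}=0\quad(1\le j<2\mu).$$

These force $\mu$ of the new variables to equal $u$ and the other $\mu$ to equal $-u$. Then replace each term $\lambda u$ in the old equations by a sum of $|\lambda|$ distinct new variables of the appropriate sign. This adds $2\mu$ rows and $2\mu$ columns, and the columns of $u$ and its copies now have only 0/1 entries.

**Lemma 2.** *Let $0<|\varepsilon|\le\frac12$. Let $A$ be the $m\times n$ coefficient matrix of (3) for an $\varepsilon$-multiplier of spread at most $\rho$, possibly after expanding some variables. Then $A$ has rank $m$, and $0<n-m\le\nu^2$. Moreover,*

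*(a) on a no-instance, $\bar\chi(A)\le4\nu^2\rho\sqrt n$;*

*(b) on a yes-instance, $\bar\chi^*(A)\ge1/|\varepsilon|$.*

*Proof.* The multiplier forces $y=(1+\varepsilon)f_r$ and does not restrict $f_r$. Hence the vectors of $\ker A$ are those of $\ker A_\varepsilon$ with further coordinates appended, each a fixed nonzero multiple of one old coordinate. The two kernels have the same dimension, and equally many rows and columns were added. This gives the claims about the rank and $n-m$.

This correspondence preserves inclusion of supports in both directions, so it matches the elementary vectors of the two matrices. The fixed factors, including the factor 1 for the old coordinates, have absolute values within a ratio $\rho$ of one another. Thus $\kappa(A)\le\rho\,\kappa(A_\varepsilon)$. Part (a) follows from Lemma 1(b) and Proposition 1(b). Part (b) follows from Lemma 1(c) and Proposition 1(c). □

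*Proof of Theorem 3.* (a) For integers $M,k\ge2$, consider the system

$$\begin{gathered}Mu_0=x,\qquad Mu_1=2x,\\ Mu_i=u_{i-1}-u_0+x\quad(2\le i\le k),\qquad y=u_k-u_0+x.\end{gathered}\tag{4}$$

The value of $x$ determines all other variables. For $x=1$ we get

$$u_0=M^{-1},\qquad u_i=M^{-1}+M^{-i}\quad(1\le i\le k),\qquad y=1+M^{-k}.$$

So (4) is an $M^{-k}$-multiplier of spread at most $2M$.

We may assume that $d\ge2$ is an integer. Take $k:=\nu^2$ and $M:=2^{k^d}$, and let $A$ be the matrix of (3), without expansions. It has $n\le2k+2$ columns. Exactly $k+1$ of its entries have absolute value $M$, and all others have absolute value at most 2. Hence $L=k^{d+1}+O(k^d)$, and $L\ge n^d$ for large $\nu$. By Lemma 2,

$$\log\bar\chi(A)\le k^d+O(\log k)=O(L/k)$$

on a no-instance, while

$$\log\bar\chi^*(A)\ge k^{d+1}=L-O(L/k)$$

on a yes-instance. This proves (a). For $d=2$, the ratio of the two bounds is in fact $2^{L-O(L^{2/3})}$.

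(b) Fix an integer $d>3/\delta$, and let $q$ be the power of two with $\nu^d\le q<2\nu^d$. Construct $C$ as in Proposition 3 and compute its inverse. Let $(C^{-1})_{ij}$ be an entry of largest absolute value, and put $\varepsilon:=1/(C^{-1})_{ij}$. For large $\nu$ we have $|\varepsilon|\le\frac12$. Consider the following $q+2$ equations in the variables $x,y,u\in\mathbb R$ and $z\in\mathbb R^q$:

$$u-\nu x=0,\qquad z_i-3x=0,\qquad Cz-2x\,C\mathbf 1-(y-x)\mathbf e_j=0.\tag{5}$$

The last block says that $z=2x\mathbf 1+(y-x)C^{-1}\mathbf e_j$. Given this, the equation $z_i=3x$ is equivalent to $y=(1+\varepsilon)x$. So the solutions are the multiples of

$$x=1,\qquad y=1+\varepsilon,\qquad u=\nu,\qquad z=2\cdot\mathbf 1+\varepsilon\,C^{-1}\mathbf e_j.$$

By the choice of $(i,j)$, all entries of this $z$ lie in $[1,3]$. Thus (5) is an $\varepsilon$-multiplier of spread at most $2\nu$.

In the last block, the coefficients of $x$ are integers of absolute value at most $2hq+1$. Using $u=\nu x$, rewrite each such term as $\lambda_1u+\lambda_0x$ with integers $|\lambda_0|<\nu$ and $|\lambda_1|=O(q/\nu)$. This does not change the solutions.

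Now form (3). Expand $u$ with a parameter $O(q/\nu)$, and expand $x=f_r$ with parameter $\nu$. Apart from the entries of $z$, at most $\nu^2$ variables remain, all with coefficients in $\{0,\pm1\}$. Expand these with parameter 1. The columns of $z$ already have entries in $\{a_0,0,1,a_1\}$, so the resulting matrix $A$ has entries in $[a_0,a_1]$. Its number of rows satisfies

$$q\le m\le q+O(q/\nu+\nu^2)=q+O(q^{1-1/d}).$$

By Lemma 2, $n-m\le\nu^2\le m^\delta$. On a no-instance with $\nu$ large,

$$\bar\chi(A)\le8\nu^3\sqrt n\le8m^{3/d}\sqrt{2m}\le m^{1/2+\delta}.$$

On a yes-instance, since $(m-q)\log m=o(m)$,

$$\log\bar\chi^*(A)\ge q\log\frac{h\sqrt q}2-o(q)=m\log\frac{h\sqrt m}2-o(m).$$

This proves (b).

(c) Fix an integer $d>2/\delta$, and form (3) from the multiplier (4) with $M:=2$ and $k:=\nu^d$. The absolute values of all coefficients sum to $O(k+\nu^2)=O(k)$, with an absolute implied constant.

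Expand every variable, taking as parameter the sum of the absolute values in its column. There are then enough copies to use each one in at most one old equation. Every variable occurs in at most three equations, always with coefficient 1. Moreover, $k\le m\le k/\theta$ for an absolute constant $\theta>0$.

We apply Lemma 2 with $\rho=4$. On a no-instance with $\nu$ large, $\bar\chi(A)\le16\nu^2\sqrt n\le m^{1/2+\delta}$. On a yes-instance, $\bar\chi^*(A)\ge2^k\ge2^{\theta m}$.

All three constructions take time polynomial in $\nu$. □

*Proof of Corollary 1.* The positive statements in (a), (b) and (c) follow from Proposition 2. For the negative ones, take $\delta$ small in Theorem 3. Any approximation factor below the ratio of the two bounds would then distinguish the two cases.

For (d), Proposition 2 gives $\bar\chi(A)\le n(m+1)^{(m+1)/2}\le n^{(m+3)/2}$ for 0/1 matrices. Therefore

$$\log n\le\log\bar\chi(A)+\log n\le\frac{m+5}2\log n,$$

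and $\lfloor\log n\rfloor$ is an approximation within $O(m)$. Now apply Theorem 3(b) with $[a_0,a_1]=[0,1]$ and $\delta=\frac14$. The quantity $\log\bar\chi(A)+\log n$ is at most $\frac74\log m+1$ in the first case and at least $(\frac12-o(1))m\log m$ in the second. The ratio exceeds $m/4$ for large $m$. □

*Proof of Theorem 4.* We join two copies of $A_\varepsilon$. On a yes-instance their large ratios multiply in $\bar\chi$, but not in $\bar\chi^*$.

Let $M\ge2$ be an integer and $\varepsilon:=1/M$. Let $A$ be the coefficient matrix of

$$A_\varepsilon g=0,\qquad A_\varepsilon g'=0,\qquad g_r=g'_0,$$

with the two rows containing $\varepsilon$ multiplied by $M$. This is an integer matrix, and its number of columns $n\le2\nu^2$ does not depend on $M$. The arc $r$ lies on a cycle, so $g_r$ does not vanish on all of $\ker A_\varepsilon$. Hence $A$ has full row rank.

Let $(g,g')$ be an elementary vector of $A$. There are two cases.

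- If $g_r=0$, then $(g,0)$ and $(0,g')$ both lie in $\ker A$. So one of $g,g'$ is zero, and the other is elementary for $A_\varepsilon$.
- If $g_r\ne0$, then both $g$ and $g'$ are elementary for $A_\varepsilon$. Indeed, a nonzero $\tilde g\in\ker A_\varepsilon$ with support strictly inside that of $g$ would give the kernel vector $(\tilde g,(\tilde g_r/g_r)g')$, of smaller support. The same argument applies to $g'$.

In the second case, normalize so that $g_r=g'_0=1$. By Lemma 1(a), the nonzero entries of $g$ have absolute values in $[\varepsilon/(2\nu),2\nu]$, and those of $g'$ in $[1/(2\nu),1/\varepsilon]$.

Let $D$ multiply the columns of the second copy by $M$. It turns $(g,g')$ into $(g,\varepsilon g')$, whose nonzero entries all have absolute values in $[\varepsilon/(2\nu),2\nu]$. In the first case, all ratios are at most $2\nu M$ and are unaffected by $D$. So, on every instance,

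$$\bar\chi^*(A)\le n\,\kappa(AD)\le8\nu^4M.\tag{6}$$

On a no-instance, the two cases and Lemma 1(b) give $\kappa(A)\le16\nu^2$, and hence $\bar\chi(A)\le32\nu^4$.

On a yes-instance, take $\hat g$ from Lemma 1(c). The vector $(\hat g,-M\hat g)$ lies in $\ker A$. It is elementary, because $\hat g$ is elementary and the linking equation fixes the ratio between the two halves. It has entries of absolute values $1/M$ and $M$, so $\bar\chi(A)\ge M^2$.

Suppose that $\xi$ approximates $\bar\chi(A)$ within $2^{n^d}\bar\chi^*(A)^{2-\delta}$. On a no-instance, $\xi\le32\nu^4$. On a yes-instance, (6) gives

$$\xi\ge\frac{M^2}{2^{n^d}(8\nu^4M)^{2-\delta}}\ge\frac{M^\delta}{2^{n^d+6}\,\nu^8}.$$

Choose for $M$ a power of two, with polynomially many bits, such that $M^\delta>2^{n^d+11}\nu^{12}$. Then $\xi>32\nu^4$ holds exactly on the yes-instances. □
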